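# A Sharp Bandwidth Threshold for Self-normalized Kernel Tests under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoshal and Shao (2026) combine sample splitting with self-normalization to test the marginal distribution of a time series. For a fixed bounded kernel, they derive a pivotal null limit when the strong mixing coefficients are $O(k^{-a})$ with $a>1$. Optimal nonparametric power calls for a bandwidth that shrinks with the sample size, and we determine how fast it may shrink. For data in $\mathbb R^p$ and bandwidth $n^{-\gamma/p}$, $0<\gamma<2$, the pivotal limit holds uniformly over the mixing class if and only if $a>2$ or $\gamma<2(a-1)/(a+1)$. The critical exponent therefore jumps from $2/3$ to $2$ as $a$ passes $2$. No condition on joint densities or on the long-run variance is needed. For $a>2$ we obtain the limiting power, and the test attains the minimax separation rate for independent data at every smoothness. For $a<2$, just beyond the threshold, its size can approach one.

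## 1 Introduction

Checking whether a stationary series has a prescribed marginal distribution is a basic step in model validation. Kernel methods turn this into a question about a mean in a reproducing kernel Hilbert space (RKHS). Serial dependence then enters the null distribution through an unknown operator, and calibration usually requires block resampling. Ghoshal and Shao (2026) avoid resampling. They estimate a direction from the first part of the sample, project the second part on it, and apply the self-normalization (SN) of Lobato (2001) and Shao (2010). We call this the SS-SN test, as they do.

Their theory rests on a functional central limit theorem in one RKHS, so the kernel is fixed. With independent data, however, the Gaussian kernel test reaches the minimax rate of Ingster (1987) by letting its bandwidth tend to zero polynomially (Li and Yuan, 2019). A main attraction of sample splitting is that the null limit survives this (Kim and Ramdas, 2024; Shekhar et al., 2022). It is natural to ask whether it also survives under strong mixing, where the two parts of the sample are dependent and the embedded partial sums need no longer converge.

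We answer this question for the goodness-of-fit test. Suppose the mixing coefficients are $O(k^{-a})$ and the bandwidth is $n^{-\gamma/p}$ with $0<\gamma<2$. The pivotal limit holds uniformly exactly when $\gamma<\gamma^*(a)$, where
$$
\gamma^*(a)=\begin{cases}\dfrac{2(a-1)}{a+1},&1<a\le2,\\[2mm] 2,&a>2.\end{cases}\tag{1}
$$
The exponent $2$ is the natural end of the range. Beyond it, even independent subsamples contain, with probability tending to one, no pair of points within one bandwidth of each other.

The closest result is that of Shekhar et al. (2022), who allow varying kernels but assume independence. Limit theorems for degenerate U-statistics with varying kernels go back to Hall (1984). Dependent versions include Takahata and Yoshihara (1987), Fan and Li (1999), Gao and Hong (2008) and Kim et al. (2011). These give sufficient conditions involving joint laws of the observations, typically checked through bounded joint densities. Wang and Shao (2020) and Gao et al. (2023) use SN in growing dimension under structural assumptions on the process. Zhang and Shao (2025) and Xie et al. (2027) apply splitting and SN to other fixed functional parameters. To our knowledge, no sharp relation between mixing rate and bandwidth has been given for any of these split statistics.

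The main difficulty is that strong mixing provides no dimension-free coupling with independent blocks (Dehling, 1983b). We therefore cannot condition on the training sample and treat the direction as fixed. Our proof uses both directions of time. Conditioning on the past replaces blocks by Gaussian elements, and a martingale running backwards in time supplies the Lindeberg condition for this replacement. Only first and second tensor moments need to be decoupled.

Section 2 describes the test, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{op}$ for the trace, Hilbert–Schmidt and operator norms, and order self-adjoint operators by positive semidefiniteness. For a random element $F$, put $F^{\otimes2}=F\otimes F$ and $\mathcal C(F)=\mathbb EF^{\otimes2}$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Finally, $B$ is a standard Brownian motion and $\mathcal W^2=\int_0^1\{B(u)-uB(1)\}^2du$.

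## 2 Methodology

### 2.1 The Embedded Series

We observe $Y_1,\dots,Y_n$ from a strictly stationary sequence with marginal law $P$. Let $K$ be a bounded, measurable, positive definite kernel with separable RKHS. The sequence, $P$ and $K$ may all depend on $n$. Define
$$
\phi_t=K(Y_t,\cdot),\qquad \mu_P=\mathbb E\phi_t,\qquad X_t=\phi_t-\mu_P,\qquad \Gamma_k=\mathbb E\,X_0\otimes X_k .
$$
The long-run covariance operator is $S=\sum_{k\in\mathbb Z}\Gamma_k$, and we put $\sigma=\|S\|_2$.

### 2.2 Goodness-of-Fit Testing

To test $H_0:P=P_0$, fix $\eta\in(0,1)$ and let $m_1=\lfloor n\eta\rfloor$ and $m_2=n-m_1$. The projected observations and their partial sums are
$$
Z_j=\Big\langle\frac1{m_1}\sum_{i=1}^{m_1}\phi_i-\mu_{P_0},\ \phi_{m_1+j}-\mu_{P_0}\Big\rangle,\qquad Z_{1:t}=\sum_{j=1}^tZ_j .
$$
The SS-SN statistic, written $\sqrt{m_2}\,U_n$ by Ghoshal and Shao (2026), is
$$
U_n=\frac{Z_{1:m_2}}{\big\{m_2^{-1}\sum_{t=1}^{m_2}\big(Z_{1:t}-\frac t{m_2}Z_{1:m_2}\big)^2\big\}^{1/2}} .
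$$
The test rejects when $U_n$ exceeds an upper quantile of $U=B(1)/\mathcal W$. We study it unchanged. In particular, no gap is left between the two subsamples.

## 3 Asymptotic Theory

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by $(Y_t)_{t\le0}$ and $E'$ determined by $(Y_t)_{t\ge k}$.

**Assumption 1.** For some $a>1$, we have $\alpha(k)\le Ck^{-a}$ for all $k\ge1$ and all $n$.

**Assumption 2.** We have $0\le K\le1$, and there is a sequence $r=r_n\to\infty$ such that
$$
\sup_x\int K(x,y)\,P(dy)\le \frac Cr,\qquad \iint K(x,y)^2\,P(dx)P(dy)\ge\frac cr .
$$

The number $r$ counts the cells that the kernel resolves, as the next proposition illustrates.

**Proposition 1.** *Let $K(x,y)=k((x-y)/h)$ on $\mathbb R^p$ with $h\to0$, where $k$ is continuous, integrable and positive definite, and $0\le k\le k(0)=1$. Suppose $P$ has a density bounded by $C$ and gives mass at least $c$ to $[-C,C]^p$. Then Assumption 2 holds with $r=h^{-p}$.*

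**Remark 1.** Proposition 1 covers the Gaussian kernel $\exp(-|x-y|^2/h^2)$ and the Laplacian kernel. Assumption 2 involves only the marginal law and is not restricted to Euclidean data. Ties, such as those in Metropolis–Hastings output, are allowed, so the dependence need not disappear from $S$ as $h\to0$. For example, a chain that repeats its state with probability $1/2$, and otherwise draws afresh, has $S=3\Gamma_0$ at every bandwidth.

### 3.1 Null Distribution

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold and $r=O(n^\gamma)$ for some $\gamma<\gamma^*(a)$. Then, under $H_0$, $U_n\overset D\to U$.*

**Remark 2.** Since the process may vary with $n$, the convergence is uniform over all processes satisfying the assumptions with given constants. We assume no lower bound on the long-run variance. Lemma C.1 shows that $\sigma\ge cr^{-1/2}$ automatically.

### 3.2 Limiting Power

Let $\delta_n=\mu_P-\mu_{P_0}$ and $\theta_n=\sqrt{\eta(1-\eta)}\;n\|\delta_n\|^2/\sigma$.

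**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold with $a>2$, and $r=O(n^\gamma)$ for some $\gamma<2$. Then $\sigma\asymp r^{-1/2}$, and:*

1. *If $\theta_n\to\theta\in[0,\infty)$, then $U_n\overset D\to\{B(1)+\theta\}/\mathcal W$.*
2. *If $\theta_n\to\infty$, then $U_n\to\infty$ in probability.*

In this regime the even split $\eta=1/2$ maximizes the limiting power against every local alternative.

**Corollary 3.3.** *Let Assumption 1 hold with $a>2$, let $s>0$, and use the Gaussian kernel with $h=n^{-2/(4s+p)}$. Let $P_0$ and $P$ have densities $f_0$ and $f_n$ as in Proposition 1. Then the test has exact asymptotic level. Its power tends to one if $f_n-f_0$ is bounded in the Sobolev space $W^{s,2}(\mathbb R^p)$ and*
$$
n^{2s/(4s+p)}\|f_n-f_0\|_{L^2}\to\infty .
$$

This is the minimax separation rate for independent data (Ingster, 1987; Li and Yuan, 2019).

### 3.3 Sharpness of the Threshold

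The counterexamples satisfy Assumption 1 even for the absolute regularity coefficients $\beta(k)\ge\alpha(k)$.

**Theorem 3.4.** *Let $1<a\le2$ and $\gamma^*(a)\le\gamma<2$. Let $P_0$ be uniform on $[0,1]^p$, and use the Gaussian kernel with $h=n^{-\gamma/p}$. For all $x,\varepsilon>0$, there are a constant $C$ and stationary Markov chains, one for each $n$, with marginal $P_0$ and $\beta(k)\le Ck^{-a}$, such that for large $n$:*

1. *$\mathbb P(U_n>x)\ge1-\varepsilon$ if $\gamma\le2/(a+1)$;*
2. *$\mathbb P(U_n<-x)\ge1-\varepsilon$ if $\gamma>2/(a+1)$.*

*Moreover, if $\gamma^*(a)<\gamma<2/(a+1)$, there is a single stationary sequence with marginal $P_0$ and $\beta(k)=O(k^{-a})$ for which $U_n\to\infty$ in probability along a subsequence.*

Theorems 3.1 and 3.4 together establish the threshold (1), including the cases $a=2$ and $\gamma=\gamma^*(a)<2$. For $a\le2$, the bandwidth of Corollary 3.3 gives a uniformly pivotal test if and only if $s>p/\{2(a-1)\}$.

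**Remark 3.** Two mechanisms are at work. In part 1, a region of probability of order $n^{-a/(a+1)}$ is visited only in spells so long and rare that the sample misses it. The data then look like an independent sample from an alternative. Any test that detects this alternative has the same size distortion, however it is calibrated.

In part 2, put $\lambda=n^2/r$. The number of close pairs across the split normally fluctuates on the scale $\lambda^{1/2}$. A region of probability of order $\lambda^{-1/2}$ contributes that many pairs on average. If it is visited in spells of length of order $\lambda^{1/4}$, it can contribute almost nothing with high probability. Such spells are compatible with Assumption 1 precisely when $a\le2$, whatever the value of $\gamma$. This explains the jump in (1).

## 4 Conclusion

For the SS-SN goodness-of-fit test, the mixing exponent $2$ separates two regimes. Above it, every bandwidth $n^{-\gamma/p}$ with $0<\gamma<2$ can be used with the usual critical values, and the minimax rate for independent data is retained. At or below it, the exact limit on $\gamma$ is $2(a-1)/(a+1)$.

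We have not treated the change point and independence tests of Ghoshal and Shao (2026). The former needs tightness in the supremum norm, while the latter involves estimated centerings and kernels that take both signs.

## Appendix A: Inequalities for Mixing Sequences and Martingales

Let $F,G$ be bounded random elements of a separable Hilbert space, measurable with respect to $\sigma$-fields $\mathcal F,\mathcal G$ whose strong mixing coefficient is $\alpha$. Lemma 3.1 of Dehling (1983a) states that
$$
|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le10\alpha\|F\|_\infty\|G\|_\infty.\tag{A.1}
$$
Taking for $F$ the unit vector along $\mathbb E(G\mid\mathcal F)-\mathbb EG$ gives
$$
\mathbb E\|\mathbb E(G\mid\mathcal F)-\mathbb EG\|\le10\alpha\|G\|_\infty.\tag{A.2}
$$
Both inequalities hold in either direction of time. They also apply to tensors, with the norm $\|\cdot\|_2$.

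For Hilbert-valued martingale differences with $\|d_j\|\le b$, Theorem 3.4 of Pinelis (1994), applied to a stopped martingale, gives
$$
\mathbb P\Big(\Big\|\sum d_j\Big\|\ge x,\ \sum\mathbb E_{j-1}\|d_j\|^2\le v\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).\tag{A.3}
$$

Put $\psi(x)=|x|^3/(1+|x|)$. This function is convex, $\psi(x)\le\min(x^2,|x|^3)\le2\psi(x)$, and $\psi(tx)\le t^3\psi(x)$ for $t\ge1$. Hence $\psi(x+y)\le4\psi(x)+4\psi(y)$ and $|e^{ix}-1-ix+x^2/2|\le2\psi(x)$. For real martingale differences, Theorem 21.1 of Burkholder (1973) gives
$$
\mathbb E\psi\Big(\sum d_j\Big)\le C\,\mathbb E\psi\Big(\Big\{\sum\mathbb E_{j-1}d_j^2\Big\}^{1/2}\Big)+C\sum\mathbb E\psi(d_j).\tag{A.4}
$$

Finally, $\beta(k)$ is the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ and the product of their laws. It is subadditive over independent sequences. For a stationary Markov chain, it equals the mean total variation distance between the $k$-step transition law and the marginal (see Bradley, 2005).

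## Appendix B: Proofs of Main Results

### B.1 Proof of Proposition 1

We have $\int K(x,y)P(dy)\le Ch^p\int k$. Next, choose $d>0$ with $k\ge1/2$ on $[-d,d]^p$, and cover $[-C,C]^p$ by $O(h^{-p})$ disjoint cubes $Q_j$ of side $dh$. By Cauchy–Schwarz, $\iint K^2\,dP\,dP\ge\frac14\sum_jP(Q_j)^2\ge ch^p$. ∎

### B.2 The Blocking Scheme

For Theorems 3.1 and 3.2 we may pass to subsequences, so assume $r=n^{\gamma+o(1)}$ with $0\le\gamma<\gamma^*(a)$. There are two cases.

* **Case I:** $\gamma<2(a-1)/(a+1)$. Put $\kappa=1-\gamma/2$. Then $(a-1)\kappa>\gamma$.
* **Case II:** otherwise. Then $a>2$ and $2/3<\gamma<2$. Put $\kappa=\gamma/2$.

In both cases $a\kappa>\max(\gamma,1-\kappa)$ and $(a-1)\kappa>\gamma/2$. For a small fixed $\epsilon>0$, set
$$
g=\lceil n^{\kappa-3\epsilon}\rceil,\quad \ell=\lceil n^{\kappa-2\epsilon}\rceil,\quad N=\lfloor n/(\ell+g)\rfloor,\quad \tau^2=n^\epsilon\ell/n,\quad M=n^\epsilon .
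$$
Then $N\ell/n\to1$, $N\tau^2\le n^\epsilon$, $\tau\to0$, and $N$ grows polynomially. For small enough $\epsilon$, the strict inequalities above give
$$
n^{5\epsilon}(r+N)g^{-a}\to0,\qquad \ell g^{-a}\log n=o(r^{-1/2}),\tag{B.1}
$$
and
$$
\begin{aligned}
\text{Case I:}&\quad \tau^2=o(r^{-1/2}),&& n^{a\epsilon}\ell^{-(a-1)/2}=o(r^{-1/2});\\
\text{Case II:}&\quad \ell^2=o(r),&& n^{a\epsilon}\ell^{-(a-1)/2}=o(1).
\end{aligned}\tag{B.2}
$$

For a set $I$ of times, let $X(I)=n^{-1/2}\sum_{t\in I}X_t$. Let $I_1,\dots,I_N\subset[1,n]$ be successive blocks of length $\ell$, starting at time $1$ and separated by gaps of length $g$. Define
$$
\chi_b=\mathbf 1\{\|X(I_b)\|\le\tau\},\qquad V_b=\chi_bX(I_b)-\mathbb E\{\chi_bX(I_b)\},\qquad V(I)=\sum_{b:\,I_b\subset I}V_b .
$$
The $V_b$ are identically distributed, centered, and bounded in norm by $2\tau$. Put
$$
S_\ell=N\,\mathcal C(X(I_1)),\qquad T=N\,\mathcal C(V_1),\qquad A=V([1,m_1-g])=\sum_{b\le N_1}V_b ,
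$$
where $N_1/N\to\eta$. Let $G_1,\dots,G_N$ be independent centered Gaussian elements with covariance $T/N$, independent of the data.

### B.3 Proof of Theorem 3.1

Let $J(u)=(m_1,m_1+\lceil m_2u\rceil]$ and
$$
\xi_n(u)=\sigma^{-1}\langle X([1,m_1]),X(J(u))\rangle,\qquad 0\le u\le1 .
$$
We show, without using $H_0$, that every subsequence has a further subsequence along which
$$
(\xi_n(1),\xi_n)\overset D\to\zeta\cdot(B(1),B)\quad\text{in }\mathbb R\times L^2[0,1],\tag{B.3}
$$
where $\zeta$ is independent of $B$ and $0<\zeta<\infty$ almost surely. Under $H_0$, $Z_{1:t}$ is a fixed positive multiple of $\xi_n(t/m_2)$. The theorem then follows by continuous mapping, because $\zeta$ cancels.

*Step 1: Second moments.* Let $F$ depend on observations up to some time, and $G$ on observations at least $g$ steps later. Apply (A.1) to $F^{\otimes2}\mathbf 1\{\|F\|\le M\}$ and $G^{\otimes2}\mathbf 1\{\|G\|\le M\}$. By (B.1) and Lemma C.1, $M^4g^{-a}=o(\sigma^2)$. Hence, uniformly in $F$ and $G$,
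$$
\mathbb E\big[\langle F,G\rangle^2;\ \|F\|\le M,\ \|G\|\le M\big]\le\|\mathcal C(F)\|_2\|\mathcal C(G)\|_2+o(\sigma^2).\tag{B.4}
$$

Lemma C.1 also gives $\mathbb E\|X(I)\|^2\le C|I|/n$. The Rademacher–Menshov dyadic decomposition then yields, for each interval $I_0\subset[1,n]$,
$$
\mathbb E\max_{I\subset I_0}\|X(I)\|^2\le C(|I_0|/n)\log^2n,\tag{B.5}
$$
where the maximum is over intervals. So the event $\Omega$ that $\|X(I)\|\le M$ for all intervals $I\subset[1,n]$ has probability tending to one.

*Step 2: The boundary and the increments.* Put $A^\circ=X([1,m_1-g])$, $I^-=(m_1-g,m_1]$ and $I^+=(m_1,m_1+g]$. For an interval $J\subset(m_1,n]$,
$$
\langle X([1,m_1]),X(J)\rangle=\langle A^\circ,X(J)\rangle+\langle X(I^-),X(J\setminus I^+)\rangle+\langle X(I^-),X(J\cap I^+)\rangle .
$$
By (B.4) and Lemma C.3(i), the second moments on $\Omega$ of the first two terms are at most $\sigma^2\{|J|/n+o(1)\}$ and $o(\sigma^2)$, uniformly in $J$.

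The maximum over $J$ of the modulus of the third term is $o_P(\sigma)$. In Case I it is $O_P(gn^{-1}\log n)=O_P(\tau^2)$ by (B.5). In Case II, nonnegativity of $K$ and (A.1) give, for $i<j$,
$$
\mathbb E|\langle X_i,X_j\rangle|\le\mathbb EK(Y_i,Y_j)+C/r\le C(j-i)^{-a}+C/r .
$$
The expected maximum is therefore at most $Cn^{-1}(\sum_{k\ge1}k^{1-a}+g^2/r)=O(1/n)=o(\sigma)$.

Apply these bounds to $J=J(\lceil du\rceil/d)\setminus J(u)$ and integrate over $u$. For every $x>0$, we obtain
$$
\lim_{d\to\infty}\limsup_n\ \mathbb P\Big(\int_0^1\{\xi_n(u)-\xi_n(\lceil du\rceil/d)\}^2du>x\Big)=0 .
$$
It thus suffices to prove finite-dimensional convergence in (B.3).

*Step 3: Finite-dimensional distributions.* Apply (B.4) and Lemma C.3 to the pairs $(A^\circ-A,\,X(J))$ and $(A,\,X(J)-V(J))$. All four elements have bounded second moments, so their norms are at most $M$ with probability tending to one. Together with Step 2, this gives, for each fixed $u$,
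$$
\xi_n(u)=\sigma^{-1}\langle A,V(J(u))\rangle+o_P(1).
$$
A fixed linear combination of the leading terms has the form $\sigma^{-1}\langle A,\sum_{b>N_1}w_bV_b\rangle$ with bounded weights. By Lemma C.6, replacing every $V_b$ by $G_b$ changes its characteristic function by $o(1)$.

In the Gaussian model we condition on $A^G=\sum_{b\le N_1}G_b$, as Ghoshal and Shao (2026) do in their limit. The vector corresponding to $u_1,\dots,u_d$ has the law of $(\zeta_nB(u_{j,n}))_{j\le d}$. Here $u_{j,n}\to u_j$, $\zeta_n$ is independent of $B$, and by Lemma C.3(iii),
$$
\zeta_n^2=(1-\eta)\frac{\langle TA^G,A^G\rangle}{\sigma^2}\overset D=\{\eta(1-\eta)+o(1)\}\sum_jp_jz_j^2 .\tag{B.6}
$$
The $z_j$ are independent standard normal variables, and the $p_j$ are the squared eigenvalues of $T$, normalized to sum to one.

The sum in (B.6) has mean one. Its Laplace transform is $\prod_j(1+2tp_j)^{-1/2}\le(1+2t)^{-1/2}$. Hence both $\zeta_n$ and $1/\zeta_n$ are tight, and (B.3) follows. ∎

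### B.4 Proofs of Theorem 3.2 and Corollary 3.3

For $a>2$, Lemma C.1 gives $\sigma\asymp r^{-1/2}$ and
$$
\|T\|_{op}\le\|S_\ell\|_{op}\le\sum_k\|\Gamma_k\|_{op}\le Cr^{1/a-1}=o(\sigma).
$$
So $\max_jp_j\to0$ in (B.6), and (B.3) holds with $\zeta=\sqrt{\eta(1-\eta)}$. With $J_t=(m_1,m_1+t]$, we have
$$
\frac{m_1Z_{1:t}}{n\sigma}=\xi_n\Big(\frac t{m_2}\Big)+\frac{m_1t\|\delta_n\|^2}{n\sigma}+\frac{\langle\delta_n,\ tX([1,m_1])+m_1X(J_t)\rangle}{\sqrt n\,\sigma}.
$$
The last term has second moment at most $Cn\|\delta_n\|^2\sigma^{-2}\sum_k\|\Gamma_k\|_{op}=o(\theta_n)$, uniformly in $t$. The middle term equals $(t/m_2)\zeta\theta_n\{1+o(1)\}$ and is linear in $t$, so it cancels from the self-normalizer. Part 1 follows from (B.3). In part 2, the rescaled numerator is $\zeta\theta_n\{1+o_P(1)\}$, while the rescaled self-normalizer is $O_P(\theta_n^{1/2})$. This proves the theorem.

In the corollary, $r=n^{2p/(4s+p)}$ and $2p/(4s+p)<2$, so Theorem 3.1 gives the level. By Plancherel's identity and the Sobolev bound,
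$$
\|\delta_n\|^2\ge ch^p\int_{|z|\le1/h}|\widehat{f_n-f_0}(z)|^2dz\ge ch^p\big(\|f_n-f_0\|_{L^2}^2-Ch^{2s}\big).
$$
Since $nh^{p/2}=h^{-2s}$, we get $\theta_n\to\infty$. ∎

### B.5 Proof of Theorem 3.4

Chains with long holding times are a classical source of counterexamples under mixing; see Doukhan et al. (1994). We use the following one.

Take a cube $R\subset[0,1]^p$ of volume $\pi$, write $R^c=[0,1]^p\setminus R$, and let $L\ge1$. At each time, independently with probability $1/L$, a new *spell* begins. With probability $\pi$ the spell is *frozen*: one uniform point of $R$ is repeated throughout it. Otherwise the spell consists of independent uniform points of $R^c$.

This is a stationary Markov chain with marginal $P_0$. Its $k$-step kernel is $\rho^k\Pi+(1-\rho^k)P_0$, where $\rho=1-1/L$. Here $\Pi$ is the conditional expectation operator that leaves a function unchanged on $R$ and averages it over $R^c$. Therefore
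$$
\beta(k)\le2\pi e^{-k/L}\le C\pi L^ak^{-a}.\tag{B.7}
$$
Put $r=n^\gamma$ and $\nu=\int_RK(y,\cdot)\,dy$. Integrating $K$ over the pairs in $R^2$ that are within $h$ of each other gives
$$
\|\nu\|^2\ge c\,\pi\min(\pi,1/r).\tag{B.8}
$$
Below, $\omega\ge1$ is a large fixed number. The constants $c,C$ do not depend on $\omega$, and $n$ is large given $\omega$.

*Part 1.* Take $\pi=\omega n^{-a/(a+1)}$ and $L=\omega^2n^{1/(a+1)}$, so that $\pi L^a$ is constant. A frozen spell meets $[1,n]$ with probability at most $\pi+n\pi/L=\pi+1/\omega$. Given that none does, the observations are independent and uniform on $R^c$.

For this law, $\delta_n=(\pi\mu_{P_0}-\nu)/(1-\pi)$. Since $\pi^2\|\mu_{P_0}\|^2\le C\pi^2/r=o(\|\nu\|^2)$, (B.8) gives
$$
n\sqrt r\,\|\delta_n\|^2\ge c\min\Big(\omega^2n^{\frac\gamma2-\frac{a-1}{a+1}},\ \omega\,n^{\frac1{a+1}-\frac\gamma2}\Big)\ge c\,\omega.\tag{B.9}
$$
Apply Theorem 3.2 to the independent sample, along subsequences on which $\theta_n$ converges in $[0,\infty]$. This yields
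$$
\liminf_n\mathbb P(U_n>x)\ge(1-1/\omega)\,\mathbb P\{B(1)+c\,\omega>x\mathcal W\}.
$$
The right side tends to one as $\omega\to\infty$.

*Part 2.* Here $2/3<\gamma<2$. With $\lambda=n^2/r$, take $\pi=\omega\lambda^{-1/2}$ and $L=\omega\lambda^{1/4}$. Then
$$
\pi L^a\le\pi L^2=\omega^3,\qquad \pi L\to0,\qquad \pi r\to\infty,\qquad n\pi L/r\to0 .
$$
Since $\beta(1)\le2\pi\to0$, we may generate the two subsamples independently.

Write $X_t=X_t^0+X_t^1$, where $X_t^1=\phi_t\mathbf 1_R(Y_t)-\nu$. For a real function $f$ and an interval $I\subset[1,n]$, the form of the transition kernel gives
$$
n^{-1}\operatorname{Var}\sum_{t\in I}f(Y_t)\le\mathbb Ef(Y_0)^2+2L\operatorname{Var}\{\Pi f(Y_0)\}.
$$
The right side is at most $3L\,\mathbb Ef(Y_0)^2$ in general, and at most $(1+2\pi L)\,\mathbb Ef(Y_0)^2$ if $f$ vanishes on $R$. Also $\|\mathcal C(\phi_0)\|_{op}\le C/r$, as in Lemma C.1, and $0\le\nu(y)\le C/r$. Consequently,
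$$
\|\mathcal C(X^0(I))\|_{op}\le \frac Cr,\qquad \mathbb E\|X^0(I)\|^2+\mathbb E\|X^1(I)\|^2\le C,\qquad n\,\mathbb E\langle X^1(I),\nu\rangle^2\le\frac{Cn\pi L}{r^2}=o\Big(\frac1r\Big).
$$

Now take $I=[1,m_1]$, and let $H_t=\sum_{i\in I,\,j\in J_t}K(Y_i,Y_j)\mathbf 1_R(Y_i)\mathbf 1_R(Y_j)$. Then
$$
\langle X^1(I),X^1(J_t)\rangle=\frac{H_t}n-\frac{m_1t}n\|\nu\|^2-\frac{\langle\nu,\ tX^1(I)+m_1X^1(J_t)\rangle}{\sqrt n}.
$$
For independent $F$ and $G$, we have $\mathbb E\langle F,G\rangle^2\le\|\mathcal C(F)\|_{op}\mathbb E\|G\|^2$. This bounds the three inner products involving $X^0$, and we obtain
$$
\frac{m_1}nZ_{1:t}=-\frac{m_1t}n\|\nu\|^2+\frac{H_t}n+e_t,\qquad \max_t\mathbb Ee_t^2\le\frac Cr.\tag{B.10}
$$
By (B.8), $m_1m_2\|\nu\|^2/n\ge c\,\omega r^{-1/2}$.

It remains to bound $H_{m_2}=\max_tH_t$. This is a sum of terms $ll'K(y,y')$ over pairs of frozen spells, one in each subsample, with observed lengths $l,l'$ and locations $y,y'$. In each subsample, $\mathbb E\sum l^{1/4}\le\pi(1+n/L)L^{1/4}$. Moreover $\mathbb EK(y,y')^{1/4}\le C/(\pi r)$, because $K^{1/4}$ is the Gaussian kernel with bandwidth $2h$. Subadditivity of the fourth root gives
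$$
\mathbb EH_{m_2}^{1/4}\le C\lambda\pi L^{-3/2}=C\omega^{-1/2}\lambda^{1/8}.
$$
So, with probability at least $1-C\omega^{-1/2}$, we have $0\le H_t/n\le r^{-1/2}$ for all $t$.

The linear term in (B.10) cancels from the self-normalizer. By Markov's inequality, with probability at least $1-C\omega^{-1/2}$, the rescaled numerator is at most $(-c\,\omega+C\omega^{1/2})r^{-1/2}$ and the rescaled self-normalizer is at most $C\omega^{1/2}r^{-1/2}$. Taking $\omega$ large proves part 2.

*A single sequence.* For $n_1<n_2<\cdots$ to be chosen, put $q_j=4^{-j}n_j^{-a/(a+1)}$ and $L_j=n_j^{1/(a+1)}$. If $n_1$ is large, $[0,1]^p$ contains disjoint cubes $R_j$ of volumes $q_j\prod_{i>j}(1-q_i)\in[q_j/2,q_j]$.

Run independent spell processes at levels $j=1,2,\dots$. At level $j$, spells begin with probability $1/L_j$. Each is frozen at a uniform point of $R_j$ with probability $q_j$, and is blank otherwise. Let $Y_t$ be the value of the highest level that is frozen at time $t$; almost surely only finitely many are. If all levels are blank, let $Y_t$ be a fresh uniform point of $[0,1]^p\setminus\bigcup_jR_j$. The marginal is $P_0$, and
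$$
\beta(k)\le\sum_j2q_je^{-k/L_j}\le Ck^{-a}.
$$

Let $Y^{(j)}$ be built in the same way from the levels below $j$ only. It agrees with $Y$ on $[1,n_j]$ except with probability at most $\sum_{i\ge j}q_i(1+n_j/L_i)\le C4^{-j}$. It satisfies Assumption 1 with exponent $3$ and a constant depending only on $n_1,\dots,n_{j-1}$.

The marginal of $Y^{(j)}$ is uniform outside $\bigcup_{i\ge j}R_i$, a set that contains $R_j$ and has volume at most $2q_j$. Both exponents of $n$ in (B.9) are now positive. The same calculation therefore gives, for large $n=n_j$,
$$
n\sqrt r\,\|\delta_n\|^2\ge c\,16^{-j}n^{c}.
$$
Theorem 3.2 holds for triangular arrays, and hence uniformly. We can thus choose $n_j$ so large that $\mathbb P(U_{n_j}>j)\ge1-1/j$ for the sequence $Y^{(j)}$, whatever the later $n_i$ are. Then $U_{n_j}\to\infty$ in probability for $Y$. ∎

## Appendix C: Auxiliary Lemmas

Throughout, Assumptions 1 and 2 hold, the notation is that of Section B.2, and $n$ is large.

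**Lemma C.1.** *We have $\|\Gamma_k\|_1\le C(1+|k|)^{-a}$ and $\|\Gamma_k\|_{op}\le C/r$. Hence $\|\Gamma_k\|_2\le Cr^{-1/2}(1+|k|)^{-a/2}$. Moreover, $\sigma\ge cr^{-1/2}$.*

*Proof.* The first bound follows from (A.1) and $\|\Gamma_k\|_1=\sup_{\|O\|_{op}\le1}|\mathbb E\langle OX_0,X_k\rangle|$.

Let $\Sigma=\mathcal C(\phi_0)$. Its operator norm equals that of the integral operator with kernel $K$ on $L^2(P)$, which is at most $C/r$ by the Schur test. By Cauchy–Schwarz, $\|\Gamma_k\|_{op}\le\|\Sigma\|_{op}$. The third bound follows from $\|\Gamma_k\|_2^2\le\|\Gamma_k\|_1\|\Gamma_k\|_{op}$.

For the lower bound, write
$$
\langle\Gamma_k,\Sigma\rangle=\mathbb E\int K(Y_0,y)K(y,Y_k)\,P(dy)-\langle\Sigma\mu_P,\mu_P\rangle .
$$
The first term is nonnegative, and is at least $c/r$ when $k=0$. The subtracted term is at most $C/r^2$, since $\|\mu_P\|^2\le C/r$. Also $|\langle\Gamma_k,\Sigma\rangle|\le C(1+|k|)^{-a}/r$. Therefore
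$$
r\langle S,\Sigma\rangle\ge c-C\sum_k\min\{1/r,(1+|k|)^{-a}\}=c-o(1).
$$
Since $\|\Sigma\|_2^2=\iint K^2\,dP\,dP\le C/r$, Cauchy–Schwarz completes the proof. ∎

The next lemma uses a Fuk–Nagaev argument; see Rio (2017, Chapter 6) for real variables.

**Lemma C.2.** *The quantity $\Delta=N\,\mathbb E\{(1-\chi_1)\|X(I_1)\|^2\}$ is $o(\sigma)$ in Case I and $o(1)$ in Case II.*

*Proof.* Let $x_0=\sqrt n\,\tau$, take $x_0\le x\le2\ell$, and put $q=\lceil xn^{-\epsilon}\rceil$. Cut $I_1$ into pieces of length $q$, the last possibly shorter, and treat odd and even pieces separately.

Let $F_i$ be the sums of $X_t$ over the pieces of one parity. Then $\|F_i\|\le2q$ and $\sum_i\mathbb E\|F_i\|^2\le C\ell$. By (A.2),
$$
\sum_i\mathbb E\|\mathbb E_{i-1}F_i\|\le C\ell q^{-a},\qquad \sum_i\mathbb E\big|\mathbb E_{i-1}\|F_i\|^2-\mathbb E\|F_i\|^2\big|\le C\ell q^{1-a}.
$$
So, outside an event of probability $C\ell q^{-a}/x$, we have $\sum_i\|\mathbb E_{i-1}F_i\|\le x/4$ and
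$$
\sum_i\mathbb E_{i-1}\|F_i\|^2\le C\ell+qx\le Cx^2n^{-\epsilon}.
$$
Applying (A.3) to $F_i-\mathbb E_{i-1}F_i$ gives
$$
\mathbb P(\sqrt n\|X(I_1)\|>x)\le4e^{-cn^\epsilon}+C\ell q^{-a}/x\le C\ell n^{a\epsilon}x^{-1-a}.
$$
Since $\sqrt n\|X(I_1)\|\le2\ell$, integration yields $\Delta\le Cn^{a\epsilon}x_0^{1-a}\le Cn^{a\epsilon}\ell^{-(a-1)/2}$. Now use (B.2). ∎

**Lemma C.3.**

*(i) Uniformly over unions $I\subset[1,n]$ of at most $N+1$ intervals, $\|\mathcal C(X(I))\|_2\le\sigma\{|I|/n+o(1)\}$.*

*(ii) If $a>2$, $0\le D_n\le S_\ell$ and $\|D_n\|_1\to0$, then $\|D_n\|_2=o(\sigma)$.*

*(iii) We have $0\le T\le S_\ell$ and $\|T-S\|_2=o(\sigma)$.*

*(iv) Uniformly over intervals $I\subset[1,n]$, $\|\mathcal C(X(I)-V(I))\|_2=o(\sigma)$ and $\mathbb E\|X(I)-V(I)\|^2\le C$.*

*Proof.* First,
$$
\sum_k\min(1,|k|/\ell)\|\Gamma_k\|_2=o(\sigma).\tag{C.1}
$$
For $a>2$, this follows from Lemma C.1 by dominated convergence. For $a\le2$, the sum is at most $C\ell^{1-a}\log n$, and (B.1) applies.

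(i) We have $\mathcal C(X(I))=n^{-1}\sum_k|I\cap(I-k)|\,\Gamma_k$ and
$$
0\le|I|-|I\cap(I-k)|\le\min\{n,(N+1)|k|\}.
$$
By (C.1), $\|\mathcal C(X(I))-(|I|/n)S\|_2=o(\sigma)$. Likewise, $S_\ell=(N\ell/n)\sum_k(1-|k|/\ell)_+\Gamma_k$ satisfies $\|S_\ell-S\|_2=o(\sigma)$.

(ii) Here $\|D_n\|_2\le\|S_\ell\|_2\le Cr^{-1/2}$. By Lemma C.1 and dominated convergence,
$$
\|D_n\|_2^2\le\langle D_n,S_\ell\rangle\le\sum_k|\langle D_n,\Gamma_k\rangle|\le\frac Cr\sum_k\min\{\|D_n\|_1,(1+|k|)^{-a/2}\}=o(1/r).
$$

(iii) Let $W_b=X(I_b)-V_b$, which is the centered version of $(1-\chi_b)X(I_b)$. Both $T$ and $D=N\,\mathcal C(W_1)$ lie between $0$ and $S_\ell$, and $\|D\|_1\le\Delta$. Thus $\|D\|_2=o(\sigma)$, by Lemma C.2 in Case I and by Lemma C.2 and (ii) in Case II.

If $(F',G')$ is an independent copy of $(F,G)$, then
$$
\|\mathbb EF\otimes G\|_2^2=\mathbb E\langle F,F'\rangle\langle G,G'\rangle\le\|\mathcal C(F)\|_2\|\mathcal C(G)\|_2 .
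$$
Hence $\|T-S_\ell\|_2\le\|D\|_2+2(\|D\|_2\|S_\ell\|_2)^{1/2}=o(\sigma)$.

(iv) We have $X(I)-V(I)=\sum_{I_b\subset I}W_b+X(I')$, where $I'$ is a union of at most $N+1$ intervals and $|I'|=o(n)$. The term $X(I')$ is covered by (i) and Lemma C.1.

For $d\ge1$, (A.1) gives $\|\mathbb EW_b\otimes W_{b+d}\|_1\le C(\ell^2/n)(dg)^{-a}$. So the off-diagonal part of $\mathcal C(\sum W_b)$ has trace norm at most $C\ell g^{-a}=o(r^{-1/2})$. The diagonal part lies between $0$ and $D$. Finally, use $\mathcal C(F+G)\le2\mathcal C(F)+2\mathcal C(G)$. ∎

**Lemma C.4.** *Let $Q=\langle TV_1,V_1\rangle/\sigma^2$. Then*
$$
N\,\mathbb E\psi(\sqrt Q)\to0\qquad\text{and}\qquad\sum_{d<b}\mathbb E\psi(\langle V_d,V_b\rangle/\sigma)\to0 .
$$

*Proof.* By Lemma C.3(iii), (A.1) and (B.1), for $d<b$,
$$
N\,\mathbb EQ=\|T\|_2^2/\sigma^2\to1,\qquad \mathbb E\langle V_d,V_b\rangle^2\le\|T\|_2^2/N^2+C\tau^4g^{-a}\le C\sigma^2/N^2.\tag{C.2}
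$$
In Case I, both $Q$ and $|\langle V_d,V_b\rangle|/\sigma$ are at most $C\tau^2/\sigma=o(1)$. The two claims then follow from $\psi(x)\le|x|^3$. The rest of the proof concerns Case II.

*First claim.* Write $T=T'+T''$, where $T''$ is the part of the spectral decomposition with eigenvalues above $1/(\tau r)$. Split $Q=Q'+Q''$ accordingly. Then $Q'\le C\tau$. Also $\|T''\|_1\le\tau r\|T\|_2^2\le C\tau$, so Lemma C.3(ii) gives $N\,\mathbb EQ''=\|T''\|_2^2/\sigma^2\to0$. The claim follows from $\psi(\sqrt Q)\le C\{(Q')^{3/2}+Q''\}$.

*Second claim.* Let $\Phi_b=\sum_{t\in I_b}\phi_t$, fix $d<b$, and put
$$
H=\langle\Phi_d,\Phi_b\rangle=\sum_{i\in I_d,\,j\in I_b}K(Y_i,Y_j).
$$
The difference
$$
\chi_b\Phi_b-\sqrt nV_b=\mathbb E(\chi_b\Phi_b)+(\chi_b-\mathbb E\chi_b)\,\ell\mu_P
$$
is the embedding of a signed measure whose variation is dominated by $2\ell P$. Assumption 2 and (B.2) therefore give
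$$
|n\langle V_d,V_b\rangle-\chi_d\chi_bH|\le C\ell^2/r\le1 .
$$

Let $\Lambda=n\sigma$, which tends to infinity because $\gamma<2$. On $\{\chi_d\chi_bH\le\Lambda^{1/2}\}$ we have $|\langle V_d,V_b\rangle|/\sigma\le2\Lambda^{-1/2}$. By (C.2), this event contributes $o(N^{-2})$ to $\mathbb E\psi(\langle V_d,V_b\rangle/\sigma)$.

On the complementary event, $\psi(\langle V_d,V_b\rangle/\sigma)\le4H^2/\Lambda^2$. Let $k_0=\lfloor\Lambda^{1/8}\rfloor$ and expand $H^2=\sum K(Y_i,Y_j)K(Y_{i'},Y_{j'})$. Since $0\le K\le1$, the terms with $|i-i'|\le k_0$ and $|j-j'|\le k_0$ total at most $(2k_0+1)^2H\le H^2/2$. Hence
$$
H^2\,\mathbf 1\{\chi_d\chi_bH>\Lambda^{1/2}\}\le2\chi_d\chi_b\big(\langle\Psi_d,\Phi_b^{\otimes2}\rangle+\langle\Phi_d^{\otimes2},\Psi_b\rangle\big),\qquad \Psi_b=\sum_{\substack{j,j'\in I_b\\|j-j'|>k_0}}\phi_j\otimes\phi_{j'} .
$$
As $K\ge0$, we have $\|\Psi_b\|_2\le\|\Phi_b\|^2$. When $\chi_b=1$, the latter is at most $(\sqrt n\tau+\ell\|\mu_P\|)^2\le Cn^\epsilon\ell$. Apply (A.1) and then drop the indicators, which nonnegativity permits:
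$$
\mathbb E\,\chi_d\chi_b\langle\Psi_d,\Phi_b^{\otimes2}\rangle\le\|\mathbb E\Psi_1\|_2\,\|\mathbb E\Phi_1^{\otimes2}\|_2+Cn^{2\epsilon}\ell^2g^{-a}.\tag{C.3}
$$
Now $\mathbb E\phi_0\otimes\phi_k=\Gamma_k+\mu_P^{\otimes2}$. Since $a>2$ and $\ell^2=o(r)$, Lemma C.1 gives
$$
\|\mathbb E\Phi_1^{\otimes2}\|_2\le C\ell r^{-1/2},\qquad \|\mathbb E\Psi_1\|_2\le\ell\sum_{|k|>k_0}\|\Gamma_k\|_2+C\ell^2/r=o(\ell r^{-1/2}).
$$
With (B.1), the right side of (C.3) is $o(\ell^2/r)$. The same holds with $d$ and $b$ interchanged. So the complementary event contributes $o(\ell^2/(r\Lambda^2))=o(N^{-2})$. All these bounds are uniform in $d$ and $b$. ∎

**Lemma C.5.** *We have $\sum_{b>N_1}\mathbb E\psi(\langle A,V_b\rangle/\sigma)\to0$.*

*Proof.* Let $\mathbb E^d$ denote conditional expectation given $V_{d+1},\dots,V_N$, and put
$$
\Theta=\sum_{d\le N_1}\mathbb E^dV_d,\qquad \Upsilon=\sum_{d\le N_1}\|\mathbb E^dV_d^{\otimes2}-T/N\|_2 .
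$$
By (A.2), $\mathbb E\Upsilon\le CN\tau^2g^{-a}$. For $d\le d'$, (A.1) gives
$$
|\mathbb E\langle\mathbb E^dV_d,\mathbb E^{d'}V_{d'}\rangle|=|\mathbb E\langle V_d,\mathbb E^{d'}V_{d'}\rangle|\le C\tau^2\{(d'-d+1)g\}^{-a}.
$$
Summing, we also get $\mathbb E\|\Theta\|^2\le CN\tau^2g^{-a}$.

Fix $b>N_1$. The variables $\langle V_d-\mathbb E^dV_d,V_b\rangle/\sigma$, taken in the order $d=N_1,\dots,1$, are martingale differences. Their sum is $\langle A-\Theta,V_b\rangle/\sigma$, and their conditional variances total at most $\{\langle TV_b,V_b\rangle+4\tau^2\Upsilon\}/\sigma^2$. By (A.4) and Jensen's inequality,
$$
\mathbb E\psi\Big(\frac{\langle A,V_b\rangle}\sigma\Big)\le C\,\mathbb E\psi(\sqrt Q)+C\sum_{d\le N_1}\mathbb E\psi\Big(\frac{\langle V_d,V_b\rangle}\sigma\Big)+\frac{C\tau^2}{\sigma^2}\,\mathbb E(\Upsilon+\|\Theta\|^2).
$$
Sum over $b$. The first two terms tend to zero by Lemma C.4. The third totals at most $C(N\tau^2)^2rg^{-a}$, which tends to zero by (B.1). ∎

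**Lemma C.6.** *For deterministic, uniformly bounded real weights $w_b$,*
$$
\mathbb E\exp\Big(\frac i\sigma\Big\langle\sum_{b\le N_1}V_b,\sum_{b>N_1}w_bV_b\Big\rangle\Big)-\mathbb E\exp\Big(\frac i\sigma\Big\langle\sum_{b\le N_1}G_b,\sum_{b>N_1}w_bG_b\Big\rangle\Big)\to0 .
$$

*Proof.* We use Lindeberg's method and replace $V_b$ by $G_b$ in the order $b=N,\dots,1$. In the first stage, $b>N_1$, the other argument of the inner product is $F=A$. In the second stage, $b\le N_1$, it is $F=\sum_{b>N_1}w_bG_b$; there we set $w_b=1$.

In each stage, Lemmas C.1 and C.3 give $\mathbb E\|F\|^2\le C$ and $\mathbb E\langle TF,F\rangle\le\|T\|_2\|\mathcal C(F)\|_2\le C\sigma^2$. At a cost of $o(1)$ per stage, we may therefore insert the indicator of
$$
E=\{\|F\|\le M,\ \langle TF,F\rangle\le\sigma^2\log n\}.
$$

At step $b$, condition on $V_1,\dots,V_{b-1}$ and $G_{b+1},\dots,G_N$. These determine $F$, $E$ and all other terms in the exponent. Expand $\exp(iw_b\langle F,V_b\rangle/\sigma)$ and $\exp(iw_b\langle F,G_b\rangle/\sigma)$ to second order. The elements $V_b$ and $G_b$ have the same mean and covariance. By (A.2), the step changes the expectation by at most
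$$
C\Big(\frac{M\tau}\sigma+\frac{M^2\tau^2}{\sigma^2}\Big)g^{-a}+C\,\mathbb E\,\mathbf 1_E\,\psi\Big(\frac{\langle F,G_b\rangle}\sigma\Big)+C\,\mathbb E\psi\Big(\frac{\langle F,V_b\rangle}\sigma\Big).
$$

Summed over $b$, the first term is at most $Cn^{3\epsilon}(\sqrt{Nr}+r)g^{-a}$, which tends to zero by (B.1). The second totals at most $CN^{-1/2}(\log n)^{3/2}\to0$, since $\psi(x)\le|x|^3$.

In the first stage, the sum of the third terms tends to zero by Lemma C.5. In the second stage, $\langle F,V_b\rangle$ is centered normal given $V_b$, with variance at most $C\langle TV_b,V_b\rangle$. The sum is then at most $CN\,\mathbb E\psi(\sqrt Q)$, which tends to zero by Lemma C.4. ∎
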